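# Tight Boosting Bounds for Multi-label Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-label classification with $K$ labels, of which $r$ are relevant to each example. The boosting theorem for LdSM trees bounds the size needed for Precision@$r$ error $\alpha$ by $(1/\alpha)^{O(\ln K/\gamma^2)}$, where $\gamma$ is the advantage of the node classifiers. Under a weaker assumption, with no condition on balancedness, overlap or leaf weights, we construct a tree whose size is only logarithmic in $1/\alpha$. We then determine how many weak classifiers are needed when they may be combined in any way. Up to constant factors the answer is $e^{\Theta(\Lambda)}\gamma^{-2}\ln(1/\alpha)$, where $\Lambda=m\ln(eK/s)\ln(er/s)$, $m=\min\{r,\gamma^{-2}\}$ and $s=\max\{m,\alpha r\}$. For $r\ge\gamma^{-4}$, our trees are therefore optimal among all predictors up to the constant in the exponent. The cost is polynomial in $K$ for multi-class problems, but it can be $K^{\Theta(\ln K)}$ for multi-label problems even at constant advantage.

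## 1 INTRODUCTION

In multi-label classification an example $x$ has a set $y(x)\subseteq\{1,\dots,K\}$ of relevant labels, and $K$ may be very large. Decision trees are attractive here because a prediction evaluates few classifiers. Their accuracy is commonly analyzed through boosting: one assumes that every node can be split slightly better than at random, and bounds the number of nodes needed for a given error.

Kearns and Mansour [1999] began this analysis for two classes. They obtained size $(1/\alpha)^{O(\ln(1/\alpha)/\gamma^2)}$ for the entropy criterion and $(1/\alpha)^{O(1/\gamma^2)}$ for a square-root criterion. Multi-class versions are due to Takimoto and Maruoka [2003], Choromanska and Langford [2015], Choromanska et al. [2016], Daumé et al. [2017] and Jernite et al. [2017].

The closest work is that of Majzoubi and Choromanska [2020]. Their LdSM tree may send an example to both children of a node, and it predicts by averaging the label histograms of the leaves reached. For $r$ labels per example and perfectly balanced splits, their main theorem states that error $\alpha$ is attained with $t$ internal nodes once

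$$t+1\ \ge\ (1/\alpha)^{\frac{16\ln K}{c\,r^2\gamma^2(1-b)\log_2e}}.\tag{1}$$

Here $b$ is the fraction of examples sent both ways, and $c$ comes from an assumption on leaf weights. We know of no later improvement of this multi-label theorem, and of no matching lower bound. The factor $r^2$ in (1) cannot be kept (Remark 2).

We improve the theorem in three ways.

1. We replace its hypotheses by one weaker assumption. Balancedness, $b$ and $c$ disappear.
2. We reduce the dependence on $1/\alpha$ from polynomial to logarithmic and also bound the depth. The tree keeps the LdSM prediction rule, but it is trained on reweighted examples.
3. We find the optimal number of weak classifiers as a joint function of $K$, $r$, $\gamma$ and $\alpha$, up to the constant in the exponent.

The upper bounds build on known tools. These are the potential argument of Kearns and Mansour, the sum of per-label entropies of Clare and King [2001], multiplicative reweighting [Freund and Schapire, 1997], and the product potential of RankBoost [Freund et al., 2003]. The lower bound contains the classical noisy-majority example [cf. Freund, 1995]. The main new ingredients are a multi-scale family of label sets that satisfies the weak assumption under every distribution, and a matching bound on how many label sets the assumption permits.

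Other boosting methods rest on different assumptions. AdaBoost.MH [Schapire and Singer, 1999] and its factorized version [Zou et al., 2024; Zou and Xu, 2026] place weights on example–label pairs. Mukherjee and Schapire [2013] and Jung and Tewari [2018] use label-dependent costs. In these frameworks the booster can direct the weak learner to particular labels. In the LdSM framework it controls only the distribution of examples, and our lower bound measures the price of that restriction. Brukhim et al. [2021] study the cost of multi-class boosting with an agnostic weak learner, and Alon et al. [2021] study arbitrary aggregation rules for two classes.

Section 2 defines the quality of a split, Section 3 states the results, Section 4 gives the algorithm and Section 5 concludes. All proofs are in the Supplement.

## 2 OBJECTIVE FUNCTION

Let $\mathcal X$ be a finite set of examples, $\mathcal P$ a distribution on it, and $\mathcal H$ a class of functions $\mathcal X\to\{0,1\}$. No bound depends on $|\mathcal X|$. As in the LdSM analysis, $|y(x)|=r$ for all $x$, where $1\le r<K$. Write $Y_i(x)=\mathbf 1[i\in y(x)]$.

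The function $\delta(A,B)=|A\setminus B|/r$ is a metric on label sets of size $r$. A predictor $\hat y$ that returns such sets has error

$$e_r=\mathbb E_{\mathcal P}\,\delta(\hat y(x),y(x))=1-\text{Precision@}r.$$

For a distribution $D$ on $\mathcal X$, put $\rho_i=\mathbb E_DY_i$ and $\pi_i=\rho_i/r$. Let $\epsilon(D)=\min_A\mathbb E_D\,\delta(A,y(x))$. The minimum is attained by the $r$ labels with the largest $\rho_i$.

A binary LdSM node has two classifiers $h_R,h_L\in\mathcal H$, which indicate the examples sent right and left. Let $P_R,P_L$ be their means, and $P_R^i,P_L^i$ their means given $Y_i=1$. For parameters $\lambda_1,\lambda_2\ge0$, LdSM minimizes

$$J=|P_R-P_L|-\lambda_1\sum_i\pi_i|P_R^i-P_L^i|+\lambda_2|P_R+P_L-1|.$$

We work with two related quantities.

**Definition 1** (Impurity). For independent $x,x'\sim D$,
$$V(D)=\frac1r\sum_i\rho_i(1-\rho_i)=\mathbb E\,\delta(y(x),y(x')).$$

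**Definition 2** (Edge). For a classifier $h$,
$$\Gamma_D(h)=\frac2r\sum_i|\mathrm{Cov}_D(h,Y_i)|=2\sum_i\pi_i\,\big|\mathbb E_D[h\mid Y_i=1]-\mathbb E_Dh\big|.$$

For $r=1$, the edge is the objective of Choromanska and Langford [2015].

Our trees have two kinds of internal nodes. An *ordinary node* sends $x$ right if $h(x)=1$ and left otherwise, for some $h\in\mathcal H$. A *fork* sends every example to both children. Each leaf stores a normalized label histogram. The prediction consists of the top $r$ labels in the average histogram of the leaves reached.

## 3 THEORETICAL RESULTS

### 3.1 General Properties of the Edge and its Relation to the LdSM Objective

**Lemma 1.** For all $D$ and $h$, we have $\epsilon(D)\le V(D)\le\min\{1,2\epsilon(D)\}$ and $\Gamma_D(h)\le2V(D)$. If exactly two label sets $A,B$ have positive probability, then
$$\Gamma_D(h)=2V(D)\,\big|\mathbb E_D[h\mid y=A]-\mathbb E_D[h\mid y=B]\big|.$$

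The next lemma extracts an ordinary split from an LdSM split, whatever its overlap.

**Lemma 2.** For any $h_R,h_L$,
$$\max\{\Gamma_D(h_R),\Gamma_D(h_L)\}\ \ge\ \sum_i\pi_i|P_R^i-P_L^i|-|P_R-P_L|.$$
The right side is at least $-J$ when $\lambda_1\le1$.

### 3.2 Relation of the Edge to the Multi-label Error

**Assumption 3.1** (Relative $\gamma$-Weak Hypothesis Assumption). Let $\gamma\in(0,1]$. For every distribution $D$ on $\mathcal X$, some $h\in\mathcal H$ satisfies $\Gamma_D(h)\ge\gamma V(D)$.

**Remark 1.** Bound (1) assumes, for every distribution, a split with $P_R=P_L$ and $\sum_i\pi_i|P_R^i-P_L^i|\ge\gamma$. By Lemma 2, such a split supplies a classifier with edge at least $\gamma\ge\gamma V(D)$. So Assumption 3.1 is weaker at each distribution, with the same $\gamma$.

Some weakening is necessary, because by Lemma 1 no such split exists when $V(D)<\gamma/2$. Assumption 3.1, in contrast, can hold for all distributions. For any labeling, linear threshold functions of $(Y_1,\dots,Y_K)$ satisfy it with $\gamma=1/\sqrt{6r}$ (Lemma 4). Lemma 5 gives examples with constant $\gamma$ and arbitrarily large $r$.

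**Remark 2.** If the hypotheses of (1) are imposed only at the nodes actually split, they are satisfiable, but (1) is then false as printed. Take $r=10$, $K=80$ and eight disjoint, equally likely label sets. Let each node separate its label sets into equal halves, so that $\gamma=c=1$ and $b=0$. For $\alpha=1/2$ the right side of (1) is below $2$, yet one split leaves error $3/4$. The appropriate benchmark is thus (1) without $r^2$.

#### 3.2.1 Upper Bound: Boosting Theorem

Define
$$\mathrm{dep}(\alpha)=\frac4{\gamma^2}\,\ln\frac{eK}{r\alpha}\,\ln\frac e\alpha .$$

**Theorem 1.** Let Assumption 3.1 hold and let $\alpha\in(0,1)$.

(a) There is a tree without forks that has $e_r\le\alpha$ and depth at most $\mathrm{dep}(\alpha)$. Its number $t$ of internal nodes satisfies
$$t+1\le(e/\alpha)^{3\gamma^{-2}\ln(eK/(r\alpha))}.$$

(b) Let $T=\lceil\log_2(1/\alpha)\rceil$. There is a tree with
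$$t+1\le(87r)^{3\gamma^{-2}\ln(87K)}\cdot T$$
that returns the entire set $y(x)$ with probability at least $1-\alpha$. In particular $e_r\le\alpha$. Its depth is at most $4\gamma^{-2}\ln(87K)\ln(87r)+\lceil\log_2T\rceil$, and each example reaches $T$ leaves.

Part (a) uses the assumption only for the distributions reaching the nodes of the tree. For $\alpha\ge1/r$ its exponent is $O(\gamma^{-2}\ln K)$, and for constant $\alpha$ it depends on $K$ only through $K/r$.

For fixed $K,r,\gamma$, part (b) gives size $O(\ln(1/\alpha))$, whereas (1) is a power of $1/\alpha$ with or without the factor $r^2$. Forks are essential for this: trees without them can need $(1/\alpha)^{\Omega(1/\gamma^2)}$ leaves (Lemma 7).

#### 3.2.2 Lower Bound: The Optimal Number of Classifiers

The first factor in part (b) is exponential in $\gamma^{-2}$ and can be quasi-polynomial in $K$. We next ask whether some other way of combining the classifiers avoids this.

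A predictor *uses $t$ classifiers* if it equals $\Phi(h_1(x),\dots,h_t(x))$ for some $h_1,\dots,h_t\in\mathcal H$ and an arbitrary map $\Phi$ from $\{0,1\}^t$ to label sets of size $r$. This covers ensembles and branching programs. A binary LdSM tree with $t$ internal nodes uses at most $2t$ classifiers.

Let $t^*=t^*(K,r,\gamma,\alpha)$ be the least $t$ such that every problem satisfying Assumption 3.1 has a predictor that uses at most $t$ classifiers and has $e_r\le\alpha$. Put

$$m=\min\{r,\gamma^{-2}\},\qquad s=\max\{m,\alpha r\},\qquad\Lambda=m\,\ln\frac{eK}s\,\ln\frac{er}s .$$

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for all $K\ge2r$, $0<\gamma\le1/45$ and $0<\alpha\le2^{-10}$,

$$c_0\,e^{c_0\Lambda}\,\frac{\ln(1/\alpha)}{\gamma^2}\ \le\ t^*\ \le\ e^{30\Lambda}\,\frac{\ln(1/\alpha)}{\gamma^2}.$$

The upper bound is constructive, with one call to the weak learner per classifier. The exponent has three regimes.

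| Regime | $\Lambda$ |
|---|---|
| $r\le\gamma^{-2}$ | $r\ln(eK/r)$ |
| $\alpha r\le\gamma^{-2}\le r$ | $\gamma^{-2}\ln(e\gamma^2K)\ln(e\gamma^2r)$ |
| $\gamma^{-2}\le\alpha r$ | $\gamma^{-2}\ln\frac{eK}{r\alpha}\ln\frac e\alpha$ |

In the first regime $e^{\Theta(\Lambda)}=\binom Kr^{\Theta(1)}$. Treating each label set as a separate class is then optimal up to a polynomial, and for $r=1$ the cost is polynomial in $K$ and $1/\gamma$. In contrast, $K=2r$ with $r=\lceil\gamma^{-2}\rceil$ already forces $2^{\Omega(1/\gamma^2)}$ classifiers. With $\gamma$ fixed, $K=2r$ and $\alpha=1/r$, we get $t^*=K^{\Theta(\ln K)}$.

**Corollary 1.** In the range of Theorem 2, suppose that $r\ge\gamma^{-4}$ or $\alpha r\ge\gamma^{-2}$. Then one of the trees of Theorem 1 has at most $C(t^*)^C$ leaves, for an absolute constant $C$.

## 4 ALGORITHM

Algorithm 1 grows a tree level by level and yields Theorem 1(a). We write $D_l$ for $D$ conditioned on reaching leaf $l$. If the weak learner returns an LdSM pair $(h_R,h_L)$, we keep the member with the larger edge.

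**Algorithm 1: GrowTree$(D,\alpha)$**

1. Start from a single leaf. Every leaf $l$ stores the histogram $\pi$ of $D_l$.
2. While the error under $D$ exceeds $\alpha$, split every current leaf $l$ that has $V(D_l)>0$, using some $h\in\mathcal H$ with $\Gamma_{D_l}(h)\ge\gamma V(D_l)$.

Algorithm 2 yields Theorem 1(b). Each of its subtrees is grown to an accuracy that does not depend on $\alpha$.

**Algorithm 2: BuildForkedTree$(\mathcal P,\alpha)$**

1. Set $D_1=\mathcal P$ and $T=\lceil\log_2(1/\alpha)\rceil$.
2. For $k=1,\dots,T$:
   - Let $\mathcal T_k=\text{GrowTree}(D_k,1/(32r))$.
   - Let $\rho_{k,i}(x)$ be the mean of $Y_i$ under $D_k$ in the leaf of $\mathcal T_k$ reached by $x$.
   - Set $\mu_k(x)=\max_i|Y_i(x)-\rho_{k,i}(x)|$ and $D_{k+1}(x)\propto D_k(x)\,16^{\mu_k(x)}$.
3. Attach $\mathcal T_1,\dots,\mathcal T_T$ below a balanced binary tree of $T-1$ forks.

**Computational complexity.** Training calls the weak learner once per ordinary node. A prediction with the forked tree evaluates $O(T\gamma^{-2}\ln K\ln(2r))$ classifiers and averages $T$ histograms.

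## 5 CONCLUSIONS

Sending examples to several children lets a multi-label tree reach error $\alpha$ with size logarithmic in $1/\alpha$, under an assumption weaker than that of the LdSM theorem. The exponent $\Lambda$ determines the remaining cost for every method of combining the weak classifiers.

Two questions remain. The constants in the upper and lower exponents do not match, and we have not optimized them. Also, outside the range of Corollary 1 we attain the optimal rate by a pairwise vote, and we do not know whether histogram averaging attains it.

---

# Supplementary Material

## 6 ADDITIONAL THEORETICAL RESULTS

### 6.1 Relation of the Edge to Entropy and to Euclidean Distance

Let $\varphi(z)=-z\ln z-(1-z)\ln(1-z)$ and $G(D)=\frac1r\sum_i\varphi(\rho_i)$.

**Lemma 3.** (i) If $V(D)>0$, splitting $D$ by $h$ lowers the weighted average of $G$ by at least $\Gamma_D(h)^2/(2V(D))$.

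(ii) For all $\alpha\in(0,1)$, we have $G(D)\le2\epsilon(D)\ln\frac K{r\alpha}+\alpha$.

The next lemma is a Khintchine-type estimate. A similar random-sign step is used by Zou et al. [2024].

**Lemma 4.** Let $u,u'$ be independent and identically distributed in $\{0,1\}^d$. Some linear threshold function $f$ satisfies
$$\sum_{k=1}^d|\mathrm{Cov}(f(u),u[k])|\ \ge\ \frac1{4\sqrt3}\,\mathbb E\|u-u'\|_2 .$$
In particular, for every $D$, some linear threshold function of $(Y_1,\dots,Y_K)$ has edge at least $V(D)/\sqrt{6r}$.

### 6.2 A Family of Hard Problems

In the following problems an example is a sequence of codewords, and a classifier can read a codeword only after fixing all earlier ones. Later codewords control geometrically fewer labels.

Fix $\alpha\in(0,1/8)$, integers $d,q\ge1$ and $L_1,\dots,L_q\ge0$, and a positive multiple $\tau$ of $d$. Put $r_j=4^{q-j}\tau$ and $n=\sum_jL_j$. We require

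$$45\sqrt d\le1/\gamma,\qquad\sum_jr_j\le r,\qquad r+\sum_jr_j(2^{L_j+1}-1)\le K.\tag{2}$$

Let $U\subseteq\{0,1\}^d$ be a maximal set with pairwise Hamming distances at least $d/4$. The balls of radius $d/4$ around its points cover the cube. By Hoeffding's inequality, each contains at most an $e^{-d/8}$ fraction of it. Hence $|U|\ge\max\{2,e^{d/8}\}$.

**Examples.** An example is $x=(u_1,\dots,u_n,\xi)$, where $u_p\in U$ and $\xi\in\{\pm1\}^N$ satisfies $|\sum_k\xi_k|\ge2\gamma N$. Let $\sigma(x)$ be the sign of this sum. The positions $1,\dots,n$ are divided into consecutive blocks of lengths $L_1,\dots,L_q$.

**Labels.** There are $r$ slots with disjoint alphabets, and an example has one label in each slot. Group $j$ consists of $r_j$ slots, with $r_j/d$ slots of each type $k\in\{1,\dots,d\}$. In a slot of group $j$ and type $k$, the label is the string $(u_p[k])_{p\in\text{block }j}$, followed by $\sigma(x)$ if $j=q$. Slots outside the groups have constant labels. By (2), at most $K$ labels are used.

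**Classifiers.** For a prefix $v\in U^p$ with $0\le p\le n$, let $\mathbf 1_v$ indicate that $(u_1,\dots,u_p)=v$. If $p<n$, let $\mathcal F_v$ consist of all $\{0,1\}$-valued functions of $u_{p+1}$. If $p=n$, let it consist of the functions $\mathbf 1[\xi_k=1]$ and their complements. Set
$$\mathcal H=\{\mathbf 1_vf:\ v\text{ a prefix},\ f\in\mathcal F_v\}.$$

**Distribution.** Let $Q$ be the following law. The sequence $(u_1,\dots,u_n)$ is uniform, $\sigma$ is an independent fair sign, and each $\xi_k$ independently equals $\sigma$ with probability $\frac12+2\gamma$. Let $\mathcal E$ be the event $\sigma\sum_k\xi_k\ge2\gamma N$. Since $\mathbb E[\sigma\xi_k]=4\gamma$, we can fix $N$ so large that $Q(\mathcal E)\ge1-\alpha$. Let $\mathcal P$ be the law of $x$ under $Q$ given $\mathcal E$. On $\mathcal E$ we have $\sigma(x)=\sigma$.

**Lemma 5.** This problem satisfies Assumption 3.1.

**Lemma 6.** If a predictor for this problem uses $t$ classifiers and has $e_r\le\alpha$, then
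$$t\ge\frac{|U|^n}{32\gamma^2}\,\ln\frac\tau{8r\alpha}.$$

The last lemma is the familiar obstruction for two-class trees [cf. Kearns and Mansour, 1999], included for completeness.

**Lemma 7.** Let $K\ge2r$ and $\gamma\le1/45$, and take $d=q=1$, $L_1=0$, $\tau=r$. Every tree without forks that has $e_r\le\alpha$ has at least $(8\alpha)^{-1/(47\gamma^2)}$ leaves.

## 7 THEORETICAL PROOFS

Write $\nu_i=\rho_i(1-\rho_i)$ and $\Delta_i=\mathbb E_D[h\mid Y_i=1]-\mathbb E_D[h\mid Y_i=0]$, with $\Delta_i=0$ if $\nu_i=0$. Then

$$V(D)=\frac1r\sum_i\nu_i,\qquad\Gamma_D(h)=\frac2r\sum_i\nu_i|\Delta_i|.\tag{3}$$

**Proof of Lemma 1.** The impurity is the average error of the constant prediction $y(x')$, so $\epsilon(D)\le V(D)\le1$. The triangle inequality through an optimal set gives $V(D)\le2\epsilon(D)$. The bound on the edge follows from (3) and $|\Delta_i|\le1$. With two label sets, $|\Delta_i|=|\mathbb E[h\mid y=A]-\mathbb E[h\mid y=B]|$ whenever $\nu_i>0$. ∎

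**Proof of Lemma 2.** Multiply
$$|P_R^i-P_L^i|\le|P_R^i-P_R|+|P_R-P_L|+|P_L^i-P_L|$$
by $\pi_i$ and sum over $i$. The first and third terms sum to $\frac12(\Gamma_D(h_R)+\Gamma_D(h_L))$. The comparison with $-J$ follows from the definition of $J$. ∎

**Proof of Lemma 3.** (i) The decrease equals $\frac1r\sum_iI(h;Y_i)$, where $I$ is mutual information. The two conditional means of $h$ given $Y_i$ differ from $\mathbb Eh$ by $(1-\rho_i)\Delta_i$ and $-\rho_i\Delta_i$. Pinsker's inequality therefore gives
$$I(h;Y_i)\ge2\rho_i(1-\rho_i)^2\Delta_i^2+2(1-\rho_i)\rho_i^2\Delta_i^2=2\nu_i\Delta_i^2 .$$
By (3) and Cauchy–Schwarz, $\Gamma_D(h)^2\le4V(D)\cdot\frac1r\sum_i\nu_i\Delta_i^2$. The claim follows.

(ii) Let $\theta=r\alpha/K$. For $z\in[0,1]$ we have $z\ln(\theta/z)\le\theta-z$ and $-(1-z)\ln(1-z)\le z$. Hence
$$\varphi(1-z)=\varphi(z)\le z\ln(1/\theta)+\theta.$$
Let $A$ attain $\epsilon(D)$. Apply this with $z=1-\rho_i$ for $i\in A$ and with $z=\rho_i$ otherwise. These $K$ values sum to $2r\epsilon(D)$, which gives the bound. ∎

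**Proof of Theorem 1(a).** Run GrowTree$(\mathcal P,\alpha)$. Every split has positive edge, so both children have positive probability. Let $\varepsilon_k$ and $G_k$ be the weighted averages of $\epsilon$ and $G$ over the leaves after $k$ levels. Thus $\varepsilon_k$ is the error of that tree. Lemmas 1 and 3(i) give
$$G_{k+1}\le G_k-\gamma^2\varepsilon_k/2 .$$

Put $\kappa=2\ln\frac K{r\alpha}+1$ and $\lambda=2\kappa/\gamma^2$. By Lemma 3(ii), $G_0\le\kappa$, and $G_k\le\kappa\varepsilon_k$ whenever $\varepsilon_k>\alpha$. So, as long as the algorithm continues,
$$G_{k+1}\le(1-1/\lambda)G_k\qquad\text{and}\qquad G_{k+1}\le G_k-\gamma^2\alpha/2 .$$

The first inequality brings $G_k$ to at most $\kappa\alpha$ within $\lceil\lambda\ln(1/\alpha)\rceil$ levels. Since $G_k\ge0$, the second allows at most $\lambda$ further levels. The depth is thus at most $\lambda\ln(e/\alpha)+1$. This is at most $\mathrm{dep}(\alpha)$, because $\lambda=\gamma^{-2}(4\ln\frac{eK}{r\alpha}-2)$. The size bound follows from $t+1\le2^{\mathrm{dep}(\alpha)}$ and $4\ln2<3$. ∎

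**Proof of Theorem 1(b).** Run Algorithm 2. The bounds on size and depth follow from part (a) and $32e<87$.

Both $Y_i(x)$ and $\rho_{k,i}(x)$ sum to $r$ over $i$. Hence
$$\sum_{i\in y(x)}(1-\rho_{k,i}(x))=\sum_{i\notin y(x)}\rho_{k,i}(x),$$
and this common value is at least $\mu_k(x)$. Its mean within a leaf under $D_k$ is $r$ times the impurity of that leaf. By Lemma 1,
$$\mathbb E_{D_k}\mu_k\le2r\cdot\frac1{32r}=\frac1{16}.$$
Since $16^z\le1+15z$ on $[0,1]$, the definition of $D_k$ gives
$$\mathbb E_{\mathcal P}\,16^{\sum_k\mu_k}=\prod_{k=1}^T\mathbb E_{D_k}16^{\mu_k}\le2^T .$$

By Markov's inequality, $\mathcal P(\sum_k\mu_k\ge T/2)\le2^{-T}\le\alpha$. Outside this event, $\frac1T\sum_k\rho_{k,i}(x)$ is above $1/2$ for every $i\in y(x)$ and below $1/2$ for every other $i$. The average histogram is this vector divided by $r$, so its top $r$ labels are exactly $y(x)$. ∎

**Proof of Theorem 2 (upper bound).** Note that $\Lambda\ge m\ge1$. If $\alpha r>m$, then $m=\gamma^{-2}$ and $\mathrm{dep}(\alpha)=4\Lambda$, so Theorem 1(a) suffices. Assume from now on that $s=m$. Let $\mathcal Y$ be the family of label sets of positive probability.

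*Step 1: $|\mathcal Y|\le e^{12\Lambda}$.* We use the standard bound $\sum_{k\le z}\binom Kk\le(eK/z)^z$ for $1\le z\le K$. If $r\le4m$, then $|\mathcal Y|\le(eK/r)^r\le(eK/m)^{4m}\le e^{4\Lambda}$.

Otherwise $m=\gamma^{-2}$. Put $a=m/r$, so that $\mathrm{dep}(a)=4\Lambda$. Let $\mathcal C\subseteq\mathcal Y$ be a maximal family with pairwise distances greater than $4a$. Choose one example for each member of $\mathcal C$, and apply Theorem 1(a) to the uniform distribution on these examples with target error $a$.

At least half of these examples are predicted within distance $2a$. By the triangle inequality, no two of those share a leaf. Hence $|\mathcal C|\le2^{4\Lambda+1}\le e^{4\Lambda}$.

By maximality, each set in $\mathcal Y$ has symmetric difference of size at most $8ar=8m\le K$ with some member of $\mathcal C$. Therefore $|\mathcal Y|\le|\mathcal C|\,(eK/(8m))^{8m}\le e^{12\Lambda}$.

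*Step 2: separating two label sets.* Fix distinct $A,B\in\mathcal Y$. For a score $F:\mathcal X\to\mathbb R$, initially zero, let
$$Z_A=\mathbb E_{\mathcal P}\big[\mathbf 1[y=A]\,e^{-F}\big],\qquad Z_B=\mathbb E_{\mathcal P}\big[\mathbf 1[y=B]\,e^{F}\big].$$
Let $D_A,D_B$ be the distributions obtained by normalizing these two weightings of $\mathcal P$.

Apply Assumption 3.1 and Lemma 1 to $\frac12(D_A+D_B)$. We get $h\in\mathcal H$ and a sign $\eta$ with $\eta(\mathbb E_{D_A}h-\mathbb E_{D_B}h)\ge\gamma/2$. Add $\gamma\eta h$ to $F$. By Hoeffding's lemma, the product $Z_AZ_B$ is multiplied by
$$\mathbb E_{D_A}e^{-\gamma\eta h}\;\mathbb E_{D_B}e^{\gamma\eta h}\le e^{-\gamma^2/2+\gamma^2/4}=e^{-\gamma^2/4}.$$

After $R$ rounds, add a constant to $F$ so that $Z_A=Z_B\le e^{-R\gamma^2/8}$. The pair votes for $A$ if $F(x)>0$ and for $B$ otherwise. The probability that $y(x)\in\{A,B\}$ and the vote is wrong is at most $Z_A+Z_B$.

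*Step 3: combining the votes.* Predict the set that wins all its votes, or any set if there is none. With $R=\lceil8\gamma^{-2}\ln(|\mathcal Y|^2/\alpha)\rceil$, a union bound shows that the prediction differs from $y(x)$ with probability at most $\alpha$. By Step 1, the number of classifiers is
$$\binom{|\mathcal Y|}2R\ \le\ \tfrac12e^{24\Lambda}\cdot201\Lambda\,\gamma^{-2}\ln(1/\alpha)\ \le\ e^{30\Lambda}\gamma^{-2}\ln(1/\alpha).\qquad∎$$

We now turn to the lower bound.

**Proof of Lemma 4.** For uniform $\zeta\in\{\pm1\}^d$ and fixed $a$, the variable $W=\langle\zeta,a\rangle$ has $\mathbb EW^2=\|a\|_2^2$ and $\mathbb EW^4\le3\|a\|_2^4$. Hölder's inequality $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$ gives $\mathbb E|W|\ge\|a\|_2/\sqrt3$.

So for some fixed $\zeta$, the variables $Z=\langle\zeta,u\rangle$ and $Z'=\langle\zeta,u'\rangle$ satisfy $\mathbb E|Z-Z'|\ge\mathbb E\|u-u'\|_2/\sqrt3$. For $f=\mathbf 1[Z>\mathbb EZ]$,
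$$\sum_k|\mathrm{Cov}(f,u[k])|\ge\mathrm{Cov}(f,Z)=\tfrac12\mathbb E|Z-\mathbb EZ|\ge\tfrac14\mathbb E|Z-Z'|.$$
For the last claim, label sets at distance $\delta$ have indicator vectors at Euclidean distance $\sqrt{2r\delta}\ge\sqrt{2r}\,\delta$. ∎

**Proof of Lemma 5.** Fix $D$ and let $\Gamma^*=\max_{h\in\mathcal H}\Gamma_D(h)$. Let $v$ be the longest prefix with $w=\mathbb E_D\mathbf 1_v>1/2$, and let $D_v$ be $D$ conditioned on this prefix. Let $j$ be the block containing position $|v|+1$, or $j=q$ if $|v|=n$.

Let $S$ be the set of labels carried by at least one example of $\mathcal X$ with prefix $v$. Put $o(x)=|y(x)\setminus S|/r$ and $\omega=\mathbb E_D\,o(x)$.

*Step 1: examples without the prefix.* We claim that

$$\omega\le\Gamma^*,\qquad\text{and}\qquad o(x)\ge\frac{r_j}{4r}\ \text{ whenever }\mathbf 1_v(x)=0.\tag{4}$$

Both claims are trivial if $v$ is empty. Otherwise $\mathbf 1_v\in\mathcal H$, and $\mathrm{Cov}_D(\mathbf 1_v,Y_i)=-w\rho_i$ for $i\notin S$. Hence $\Gamma^*\ge2w\omega\ge\omega$.

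An example without the prefix differs from $v$ at a position in some block $j'\le j$. The two codewords there differ in at least $d/4$ coordinates. So in at least $r_{j'}/4\ge r_j/4$ slots, its label lies outside $S$.

*Step 2: examples with the prefix.* Let $f\in\mathcal F_v$ and $\phi=\mathbb E_{D_v}f$. Expanding the covariance gives
$$\mathrm{Cov}_D(\mathbf 1_vf,Y_i)=w\,\mathrm{Cov}_{D_v}(f,Y_i)+\phi\,\mathrm{Cov}_D(\mathbf 1_v,Y_i).$$
Combining this with the same identity for $1-f$, we obtain
$$w\,\mathrm{Cov}_{D_v}(f,Y_i)=(1-\phi)\,\mathrm{Cov}_D(\mathbf 1_vf,Y_i)-\phi\,\mathrm{Cov}_D(\mathbf 1_v(1-f),Y_i).$$
Both classifiers on the right belong to $\mathcal H$. Summing absolute values over $i$ yields

$$w\,\Gamma_{D_v}(f)\le\Gamma^*.\tag{5}$$

*Step 3: the case $|v|<n$.* Let $u,u'$ be independent copies of $u_{|v|+1}$ under $D_v$. By maximality of $v$, each value has probability at most $1/(2w)$. Hence $\Pr(u\ne u')\ge1-1/(2w)$. Distinct codewords have Euclidean distance at least $\sqrt d/2$, so Lemma 4 gives $f\in\mathcal F_v$ with
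$$\sum_k|\mathrm{Cov}_{D_v}(f,u[k])|\ge\frac{\sqrt d}{16}\Big(1-\frac1{2w}\Big).$$

Consider a slot of group $j$ and type $k$. The indicators of its labels that have bit $1$ at position $|v|+1$ sum to $u[k]$, and the others sum to $1-u[k]$. This slot thus contributes at least $2|\mathrm{Cov}_{D_v}(f,u[k])|$ to $\sum_i|\mathrm{Cov}_{D_v}(f,Y_i)|$. There are $r_j/d$ such slots for each $k$, so (5) gives
$$\Gamma^*\ge w\cdot\frac2r\cdot\frac{2r_j}d\cdot\frac{\sqrt d}{16}\Big(1-\frac1{2w}\Big)=\Big(w-\frac12\Big)\frac{r_j}{4r\sqrt d}.$$
By (4), we also have $\Gamma^*\ge(1-w)\frac{r_j}{4r\sqrt d}$. Adding the two inequalities gives $r_j/r\le16\sqrt d\,\Gamma^*$.

Let $A$ be the label set of any example with prefix $v$. In each constant slot, and in each slot of a group before $j$, the only label in $S$ is the one in $A$. The remaining groups have at most $\frac43r_j$ slots. Therefore $\delta(A,y(x))\le o(x)+\frac{4r_j}{3r}$ for all $x$. By Lemma 1,
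$$V(D)\le2\omega+\frac{8r_j}{3r}\le\Big(2+\frac{128}3\sqrt d\Big)\Gamma^*\le45\sqrt d\,\Gamma^*\le\Gamma^*/\gamma .$$

*Step 4: the case $|v|=n$.* Examples with prefix $v$ have one of two label sets, determined by $\sigma(x)$ and at distance $\tau/r$. We claim that $wV(D_v)\le\Gamma^*/(4\gamma)$.

This is trivial if one of the two sets has probability zero. Otherwise, averaging the constraint $\sigma(x)\sum_k\xi_k\ge2\gamma N$ over $k$ shows that some $f=\mathbf 1[\xi_k=1]$ satisfies
$$\mathbb E_{D_v}[f\mid\sigma=1]-\mathbb E_{D_v}[f\mid\sigma=-1]\ge2\gamma .$$
Lemma 1 gives $\Gamma_{D_v}(f)\ge4\gamma V(D_v)$, and (5) proves the claim.

Let $A$ be the more probable of the two sets under $D_v$. Since $\min\{z,1-z\}\le2z(1-z)$, we have $\mathbb E_{D_v}\delta(A,y)\le V(D_v)$. For $x$ without the prefix, (4) gives $\delta(A,y(x))\le o(x)+\tau/r\le5\,o(x)$. Hence
$$V(D)\le2\epsilon(D)\le10\omega+2wV(D_v)\le\Big(10+\frac1{2\gamma}\Big)\Gamma^*\le\Gamma^*/\gamma .\qquad∎$$

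**Proof of Lemma 6.** Write each of the $t$ classifiers as $\mathbf 1_vf$. These formulas define the predictor for every $\xi\in\{\pm1\}^N$. Under $Q$, define the labels using the hidden sign $\sigma$. The error under $Q$ is then at most $e_r+Q(\mathcal E^c)\le2\alpha$.

For $z\in U^n$, let $t_z$ be the number of classifiers with $v=z$, so that $\sum_zt_z\le t$. Given $(u_1,\dots,u_n)=z$, all other classifiers are constant. The prediction thus depends on at most $t_z$ coordinates of $\xi$.

Let $Q_+,Q_-$ be the laws of these coordinates given $\sigma=\pm1$, and put $\beta=1-16\gamma^2$. By independence, $\sum\sqrt{Q_+Q_-}\ge\beta^{t_z/2}$, where the sum is over outcomes. The two possible label sets are at distance $\tau/r$. By the triangle inequality and then Cauchy–Schwarz, the conditional error is at least

$$\frac\tau{2r}\sum\min\{Q_+,Q_-\}\ \ge\ \frac\tau{4r}\Big(\sum\sqrt{Q_+Q_-}\Big)^2.\tag{6}$$

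Averaging over $z$ and applying Jensen's inequality gives $2\alpha\ge\frac\tau{4r}\beta^{t/|U|^n}$. The lemma follows from $\ln(1/\beta)\le32\gamma^2$. ∎

**Proof of Theorem 2 (lower bound).** By Lemmas 5 and 6, it remains to choose the parameters.

*Case $r\ge32$.* Set
$$d=\max\{1,\lfloor m/2025\rfloor\},\qquad\tau=d\,\lceil32\alpha r/d\rceil .$$
Then $45\sqrt d\le1/\gamma$, $d\le m\le4050d$ and $d\le r/32$. Consequently $32\alpha r\le\tau\le\min\{33s,r/16\}$.

Define $q\ge1$ by $4^{q+1}\tau\le r<4^{q+2}\tau$. Put $L_0=\lfloor\log_2(K/r)\rfloor\ge1$ and $L_j=L_0+j$. Since $r_j\le r4^{-j-1}$, we have $\sum_jr_j\le r$ and
$$\sum_jr_j2^{L_j+1}\le\frac K2\sum_j2^{-j}\le\frac K2\le K-r .$$
So (2) holds.

We have $n\ge2q$ and $n\ge q(L_0+q)/2$. Moreover,
$$\ln\frac{er}s\le\ln(33e\cdot4^{q+2})\le9q,\qquad\ln\frac{eK}s\le(L_0+1)\ln2+9q\le9(L_0+q).$$
Hence $\Lambda\le4050d\cdot162n\le10^6dn$.

Next, $\ln\frac\tau{8r\alpha}\ge\ln4>1$ and $\ln\frac{8r}\tau\le7q$. These two logarithms sum to $\ln(1/\alpha)$, so

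$$\ln\frac\tau{8r\alpha}\ge\frac{\ln(1/\alpha)}{8q}.\tag{7}$$

Finally, $|U|^n\ge2^{n/2}e^{dn/16}\ge q\,e^{dn/16}$. Lemma 6 now gives
$$t^*\ge\frac1{256}\,e^{\Lambda/(16\cdot10^6)}\,\frac{\ln(1/\alpha)}{\gamma^2}.$$

*Case $r<32$.* Here $m=s=r$, so $\Lambda\le32\ln(eK)$. Take $d=q=\tau=1$ and $L_1=\lfloor\log_2(K-r+1)\rfloor-1\ge0$. Then (2) holds, and
$$|U|^n=2^{L_1}\ge K/8\ge e^{\Lambda/32}/(8e).$$
Again $\tau\ge32\alpha r$ and $\ln(8r/\tau)\le7q$, so (7) holds. Lemma 6 gives
$$t^*\ge\frac1{2048e}\,e^{\Lambda/32}\,\frac{\ln(1/\alpha)}{\gamma^2}.\qquad∎$$

**Proof of Corollary 1.** If $\alpha r\ge\gamma^{-2}$, the tree of Theorem 1(a) has at most $2^{4\Lambda}$ leaves. Otherwise $s=m=\gamma^{-2}\le\sqrt r$. Then $\ln(87r)\le5\ln(er/s)$ and $\ln(87K)\le5\ln(eK/s)$, so the tree of Theorem 1(b) has at most $2e^{75\Lambda}\ln(1/\alpha)$ leaves. In both cases the lower bound of Theorem 2 gives the claim. ∎

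**Proof of Lemma 7.** Every node tests one coordinate of $\xi$, and we may delete repeated tests along a path. Suppose the resulting tree has $t+1$ leaves, at depths $k_l$. The numbers $2^{-k_l}$ form a probability distribution, and its entropy $\sum_l2^{-k_l}k_l$ is at most $\log_2(t+1)$.

Let $Q_\pm$ be the laws of the leaf reached given $\sigma=\pm1$, and let $\beta=1-16\gamma^2$. By Jensen's inequality,
$$\sum\sqrt{Q_+Q_-}=\sum_l2^{-k_l}\beta^{k_l/2}\ge\beta^{\frac12\log_2(t+1)}.$$
As in (6), we obtain $2\alpha\ge\frac14\beta^{\log_2(t+1)}$. Hence $\log_2(t+1)\ge\ln(1/(8\alpha))/(32\gamma^2)$, and the claim follows from $32/\ln2<47$. ∎
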